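# Step Sizes for Discrete Newton-Fourier Iterations after Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**—For systems with an isotone M-matrix Jacobian, Milaszewicz proved, under irreducibility and nondegeneracy hypotheses, that functional elimination improves the first $k$ discrete Newton-Fourier enclosures if the difference steps lie below unspecified bounds depending on $k$. Under the same hypotheses we give one recursively defined sequence of bounds that serves for all iterations and for any eliminated block. If a derivative of order at least two of the reduced function does not vanish at the root, these bounds are asymptotic to $\lambda$ times the least Newton error among the retained unknowns. Any $\lambda\in(0,1)$ is attainable, while $\lambda>1$ is in general impossible. For convex and for mildly nonlinear systems, a sharp bound on the ratio of the steps replaces smallness. For suitable backward steps, the nonstrict comparison needs no additional hypothesis.

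**Keywords**—Nonlinear systems, Order convex functions, Discretized Newton method, Functional elimination, Step size.

## 1. INTRODUCTION

Discretized mildly nonlinear boundary value problems often lead to systems whose Jacobian is an isotone M-matrix. The monotone Newton theorem then encloses the root between the Newton iterates and their Fourier companions [1]. Milaszewicz and Abdel Masih showed that these enclosures improve termwise when an unknown is eliminated with its own equation [2]; strict inequalities are treated in [3]. The corresponding question for difference approximations of the Jacobian was taken up by Milaszewicz in [4], which is the closest earlier work. Theorem 3.4 there asserts the comparison when the row or the column of the Jacobian belonging to the eliminated unknown is constant. The general result, Theorem 3.12, covers any finite number of iterations, provided the steps lie below bounds that depend on that number and are not estimated. It therefore says nothing about any given step rule. For the related comparison of Brown's and Newton's methods, see [5,6]; in [6], too, the discrete result is deduced from the analytic one.

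This note determines how large the steps may be. Under the hypotheses of [4, Theorem 3.12], our Theorem 3.4 gives bounds with which the reduced discrete iterates are strictly better, at every iteration, than even the *analytic* iterates of the original system. Under a further condition at the root, which is then automatic for real analytic systems, we find the asymptotic size of these bounds and deduce that Samanskii's residual rule with a small constant is valid for all iterations. Theorem 3.6 allows large steps under a convexity assumption, and Theorem 3.9 treats backward steps under the basic hypotheses alone. The examples show that the constants in Theorems 3.4 and 3.6 are sharp and that the condition at the root cannot simply be omitted. They also show that the other five step rules tested in [4] can fail however small their constant is, and that the constant row case of [4, Theorem 3.4] is incorrect.

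## 2. DISCRETE MONOTONE ITERATIONS WITH SIGNED STEPS

Inequalities between vectors or matrices are entrywise, and $<$ means strict inequality in every entry. We write $\langle x,y\rangle:=\{z:x\le z\le y\}$ and $e:=(1,\dots,1)^t$. The unit coordinate vectors are $e^j$, and $\|\cdot\|$ is the maximum norm. All M-matrices are understood to be nonsingular. We use the following standard facts [7].

- **(M1)** If $A$ is an M-matrix and $B\ge A$ has nonpositive off-diagonal entries, then $B$ is an M-matrix and $0\le B^{-1}\le A^{-1}$.
- **(M2)** An M-matrix is irreducible if and only if its inverse is positive. Hence, if in (M1) $B$ is irreducible and $A\ne B$, then $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}>0$.
- **(M3)** Principal submatrices and Schur complements of M-matrices are M-matrices.

The *basic hypotheses*, assumed throughout, are as follows. We are given $x^0\le y^0<b$ in $\mathbb R^n$ and a function $F=(f_i)$ with values in $\mathbb R^n$, continuously differentiable near $Q:=\langle x^0,b\rangle$, such that

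$$Fx^0\le0\le Fy^0,\qquad Fb\ge0 .$$

On $Q$, the Jacobian $F'$ is isotone and Lipschitz continuous, and its values are M-matrices. The point $b$ only provides room for the differences. If the other hypotheses hold on an open set containing $\langle x^0,y^0\rangle$, one may take $b=y^0+tF'(y^0)^{-1}e$ with small $t>0$.

We call $y\in Q$ an *upper point* if $Fy\ge0$, and a *lower point* if $Fy\le0$. For $x,y\in Q$,

$$Fy-Fx=M(x,y)(y-x),\qquad M(x,y):=\int_0^1F'(x+t(y-x))\,dt. \tag{2.1}$$

Here $M(x,y)\ge F'(x^0)$ is an M-matrix, so $Fx\le Fy$ implies $x\le y$.

For a vector $h$ with $y,y+h\in Q$, define $J(y,h)$ columnwise by

$$J(y,h)e^j:=\int_0^1\partial_jF(y+th_je^j)\,dt. \tag{2.2}$$

This is $[F(y+h_je^j)-Fy]/h_j$ if $h_j\ne0$, and $\partial_jF(y)$ otherwise. A *scalar step* $h$ stands for the vector $he$. The discrete Newton-Fourier (D-N-F) iterates are

$$y^{k+1}:=y^k-J(y^k,h^k)^{-1}Fy^k,\qquad x^{k+1}:=x^k-J(y^k,h^k)^{-1}Fx^k. \tag{2.3}$$

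Scalar steps are written $h_k$. Zero steps give the analytic Newton-Fourier (N-F) iterates $x_N^k,y_N^k$. By the monotone Newton theorem [1, Section 13.3], $F$ has a unique zero $y^*$ in $Q$, and $x_N^k\uparrow y^*$, $y_N^k\downarrow y^*$.

At an upper point $y$, a step $h$ is called *forward* if $0\le h\le b-y$, and *backward* if $-F'(y)^{-1}Fy\le h\le0$. It is *admissible* if it is of either kind.

**LEMMA 2.1.** *The matrix $J(y,q-y)$ is isotone in $(y,q)\in Q\times Q$. For fixed $w\in Q$, the vector*

$$\Lambda_w(y,q):=Fy+J(y,q-y)(w-y)$$

*is antitone in $(y,q)$ for $y,q\in\langle w,b\rangle$. In particular, $\Lambda_w(y,q)\le Fw$ there.*

PROOF. The first statement follows from (2.2). Since $w-y\le0$, it gives antitonicity in $q$. With $J:=J(y,q-y)$, we have for each index $i$

$$\Lambda_w(y,q)=F\big(y+(q_i-y_i)e^i\big)+(w_i-q_i)Je^i+\sum_{j\ne i}(w_j-y_j)Je^j .$$

The first term and the scalar coefficients do not depend on $y_i$, and the coefficients are nonpositive. Thus $\Lambda_w$ is antitone in $y_i$. Finally, $\Lambda_w(w,w)=Fw$. ∎

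**THEOREM 2.2.** *Let $x$ be a lower point, $y$ an upper point, and $h$ admissible at $y$.*

(i) *$J(y,h)$ is an M-matrix, and one iteration (2.3) produces a lower point $x^+$ and an upper point $y^+$ with*
$$x\le x^+\le y^*\le y^+\le y,\qquad y^+\le y+h .$$

(ii) *If $(\tilde x,\tilde y,\tilde h)$ is another such triple, with $x\le\tilde x$, $\tilde y\le y$ and $\tilde y+\tilde h\le y+h$, then $x^+\le\tilde x^+$ and $\tilde y^+\le y^+$.*

PROOF. (i) Put $q:=y+h$. By (2.1), $y-F'(y)^{-1}Fy\ge y^*$, so $q\in\langle y^*,b\rangle$. Hence $J:=J(y,h)\ge F'(y^*)$ is an M-matrix, $x\le x^+$ and $y^+\le y$. For a forward step this gives $y^+\le q$. For a backward step $J\le F'(y)$, and so $y^+\le y-F'(y)^{-1}Fy\le q$.

Lemma 2.1 with $w=y^*$ gives $Fy+J(y^*-y)\le0$, that is, $y^*\le y^+$. With $w=y^+$ it gives $Fy^+\ge0$.

The map $w\mapsto w-J^{-1}Fw$ has derivative $J^{-1}(J-F'(w))\ge0$ on $\langle x^0,y^*\rangle$. It is therefore isotone there, and $x^+\le y^*$. By (2.1), $Fx^+\le Fx+J(x^+-x)=0$.

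(ii) We have $\tilde J:=J(\tilde y,\tilde h)\le J$, whence $x^+\le\tilde x-J^{-1}F\tilde x\le\tilde x^+$. By (i), Lemma 2.1 applies with $w=\tilde y^+$. It gives $\Lambda_w(y,q)\le\Lambda_w(\tilde y,\tilde y+\tilde h)=0$, which means $w\le y^+$. ∎

**REMARK 2.3.** By induction, forward steps give

$$x^k\le x_N^k\le y^*\le y_N^k\le y^k, \tag{2.4}$$

as in [4, Lemma 2.6]. Backward steps give $x_N^k\le x^k\le y^*\le y^k\le y_N^k$. Enclosure statements like (i) are classical for secant and Steffensen type methods [8–10]. What we mainly need is the comparison (ii).

## 3. COMPARISON AFTER ACCURATE FUNCTIONAL ELIMINATION

Split the indices into nonempty sets $E$ (eliminated) and $K$ (kept), and write $y=(y_E,y_K)$. In [4], $E=\{1\}$. For an M-matrix $A$, put

$$W(A):=\begin{pmatrix}-A_{EE}^{-1}A_{EK}\\ \mathrm{Id}\end{pmatrix},\qquad L(A):=\big(-A_{KE}A_{EE}^{-1},\ \mathrm{Id}\big),\qquad S(A):=A_{KK}-A_{KE}A_{EE}^{-1}A_{EK}.$$

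By (M1) and (M3), $W(A)$ and $L(A)$ are nonnegative, $W$ is antitone, $S$ is isotone, and $S(A)\le A_{KK}$. Moreover,

$$L(A)A=(0,S(A)),\qquad A^{-1}(0,r)=W(A)S(A)^{-1}r,\qquad (A^{-1})_{KK}=S(A)^{-1}. \tag{3.1}$$

The next lemma, and the use of the last identity in (3.1) to compare iterates, come from [2].

**LEMMA 3.1.** *For each $v\in\bar Q:=\langle x_K^0,b_K\rangle$ there is a unique point $Gv=(g(v),v)\in Q$ with $F_E(Gv)=0$. The map $G$ is isotone. The reduced function $\bar Fv:=F_K(Gv)$ satisfies the basic hypotheses with $x_K^0,y_K^0,b_K$, and*

$$G'(v)=W(F'(Gv)),\qquad \bar F'(v)=S(F'(Gv)). \tag{3.2}$$

*If $y$ is an upper point, then $Gy_K\le y$ and $\bar Fy_K\ge0$. The reverse inequalities hold for lower points.*

PROOF. Since $F_E$ is antitone in $y_K$, we have $F_E(x_E^0,v)\le0\le F_E(b_E,v)$. The monotone Newton theorem, applied to $F_E(\cdot,v)$, gives $g(v)$. The implicit function theorem gives (3.2), from which the properties of $G$ and $\bar F'$ follow.

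If $Fy\ge0$, then (2.1) for $F_E(\cdot,y_K)$ gives $g(y_K)\le y_E$. Since $F_K$ is antitone in $y_E$, it follows that $\bar Fy_K\ge F_K(y)\ge0$. Lower points are treated in the same way. ∎

Bars will mark objects of the reduced system. Its D-N-F iterates $\bar x^k,\bar y^k$ start from $x_K^0,y_K^0$ and use the matrices $\bar J_k:=\bar J(\bar y^k,\bar h^k)$. The comparison to be studied is

$$x^k\le G\bar x^k\le y^*\le G\bar y^k\le y^k. \tag{3.3}$$

By Lemma 3.1, it is equivalent to the two inequalities $x_K^k\le\bar x^k$ and $\bar y^k\le y_K^k$.

**LEMMA 3.2.** *Let $B$ be an M-matrix.*

(i) *Let $x,y$ be lower and upper points of $F$, and $\bar x,\bar y$ lower and upper points of $\bar F$, with $x_K\le\bar x$ and $\bar y\le y_K$. If $B\ge F'(y)$, then*
$$(x-B^{-1}Fx)_K\le\bar x-S(B)^{-1}\bar F\bar x,\qquad \bar y-S(B)^{-1}\bar F\bar y\le(y-B^{-1}Fy)_K .$$

(ii) *Let $\bar B$ be a square matrix indexed by $K$. If for each $j\in K$ there is a vector $d$ with $d_K=e^j$ and $(0,\bar Be^j)\le Bd$, then $\bar B\le S(B)$.*

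PROOF. (i) The map $w\mapsto w-B^{-1}Fw$ is isotone on $\langle x^0,y\rangle$. Apply it to $x\le G\bar x\le G\bar y\le y$, and use $F(Gv)=(0,\bar Fv)$ and (3.1).

(ii) Multiply the assumed inequality by $L(B)\ge0$. ∎

The hypotheses of [4, Theorem 3.12], written for a block $E$, are the following.

**(H)** $F'(y^0)$ is irreducible, $F'(Gy_K^0)\ne F'(y^0)$, $x_K^0\ne y_K^*$, and $\bar F'$ is not constant on any nonempty open subset of $\langle x_K^0,y_K^0\rangle$.

The next lemma follows the lines of [4, Lemmas 3.6 and 3.11].

**LEMMA 3.3.** *Assume* (H).

(i) *There is $\tau>0$ such that $\min_i|y_i-y_i^*|\ge\tau\|y-y^*\|$ for every lower or upper point $y\le y^0$.*

(ii) *If $x_K^0\le v<v'\le y_K^0$, then $Gv<Gv'$ and $\bar F'(v)^{-1}>\bar F'(v')^{-1}>0$.*

(iii) *With forward steps, $G\bar x^k<y^*<G\bar y^k$ for all $k\ge0$. In particular, $\bar F\bar x^k\ne0\ne\bar F\bar y^k$.*

PROOF. (i) We have $y-y^*=M(y^*,y)^{-1}Fy$, where $Fy\ge0$ or $Fy\le0$, and

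$$0<F'(y^0)^{-1}\le M(y^*,y)^{-1}\le F'(x^0)^{-1}.$$

Take for $\tau$ the least entry of $F'(y^0)^{-1}$ divided by the largest entry of $F'(x^0)^{-1}$.

(ii) For $u\le y_K^0$ we have $F'(Gu)^{-1}>0$. By (3.1) and (3.2), no row of $G'(u)$ vanishes and $\bar F'(u)^{-1}>0$. Hence $Gv<Gv'$. If $\bar F'(v)=\bar F'(v')$, then $\bar F'$ would be constant on $\langle v,v'\rangle$, contrary to (H). Now apply (M2).

(iii) By (i), it suffices to show that $\bar x^k\ne y_K^*\ne\bar y^k$. For $k=0$, note that (H) forces $y^0\ne y^*$, so that $y^0>y^*$. If the claim holds for $k$, write

$$\bar J_k(\bar y^{k+1}-y_K^*)=\big(\bar J_k-\bar M(y_K^*,\bar y^k)\big)(\bar y^k-y_K^*).$$

The last vector is positive. The matrix multiplying it is at least $\bar F'(\bar y^k)-\bar M(y_K^*,\bar y^k)$, which is nonnegative, and nonzero by (ii). Thus $\bar y^{k+1}\ne y_K^*$. The same argument with $\bar F'(y_K^*)-\bar M(\bar x^k,y_K^*)$ gives $\bar x^{k+1}\ne y_K^*$. ∎

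We now define the step bounds. Assume (H), fix $\lambda\in(0,1)$, and put

$$a^k:=(y_N^k)_K,\qquad S_k:=S(F'(y_N^k)).$$

Lemma 3.1 gives $\bar F'(a^k)\le S_k$. By (H), (M2) and (3.1), the least entry $\delta$ of $\bar F'(a^0)^{-1}-S_0^{-1}$ is positive. Let $\bar\gamma>0$ be a Lipschitz constant of $\bar F'$ on $\bar Q$. Set

$$w^0:=a^0,\qquad \epsilon_0:=\min\Big\{\frac{\lambda\delta}{\bar\gamma\,\|\bar F'(a^0)^{-1}\|^2},\ \min_{j\in K}(b_j-y_j^0)\Big\},$$

and, recursively,

$$w^{k+1}:=w^k-\bar J(w^k,\epsilon_k)^{-1}\bar Fw^k,\qquad \epsilon_{k+1}:=\lambda\min_{j\in K}\big(a_j^{k+1}-w_j^{k+1}\big). \tag{3.4}$$

The size of these bounds will be found under the following condition.

**(T)** For some $p\ge2$, $\bar F$ is of class $C^p$ near $y_K^*$ and $\bar F^{(p)}(y_K^*)\ne0$.

Under (H), $y_K^*$ is interior to $\langle x_K^0,y_K^0\rangle$ and $\bar F$ is not affine near it. Hence (H) implies (T) whenever $F$ is real analytic near $y^*$.

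**THEOREM 3.4.** *Assume* (H), *and let the original iterates $x^k,y^k$ use arbitrary forward steps.*

(i) *All $\epsilon_k$ are well defined and positive. If $k\ge1$ and $0\le\bar h_m\le\epsilon_m$ for $m<k$, then*

$$x^k\le x_N^k<G\bar x^k<y^*<G\bar y^k<y_N^k\le y^k. \tag{3.5}$$

(ii) *If* (T) *holds, then*

$$\lim_{k\to\infty}\frac{\epsilon_k}{\min_{j\in K}(y_N^k-y^*)_j}=\lambda .$$

(iii) *If* (T) *holds, then for every $C>0$ there is $c>0$ such that (3.5) holds for all $k\ge1$ whenever*

$$0\le\bar h_m\le\min\big(c,\ C\|\bar F\bar y^m\|\big),\qquad m=0,1,\dots. \tag{3.6}$$

PROOF. (i) We show by induction that, for all allowed steps,

$$(x_N^k)_K\le\bar x^k,\qquad \bar y^k\le w^k\le a^k, \tag{3.7}$$

with the first and last inequalities strict if $k\ge1$. This is clear for $k=0$. Suppose it holds for $k$. Then $\epsilon_k>0$. If $0\le\bar h_k\le\epsilon_k$, then $\bar y^k+\bar h_ke\le w^k+\epsilon_ke\le b_K$, so both steps are forward steps. We claim that

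$$\bar J_k^{-1}>S_k^{-1}. \tag{3.8}$$

For $k=0$ we have $\bar F'(a^0)\le\bar J_0\le\bar F'(a^0+\epsilon_0e)$. Therefore

$$\|\bar F'(a^0)^{-1}-\bar J_0^{-1}\|\le\|\bar F'(a^0)^{-1}\|^2\,\bar\gamma\,\epsilon_0<\delta,$$

which gives (3.8). For $k\ge1$ we have $w^k+\epsilon_ke<a^k$, and Lemma 3.3(ii) yields

$$\bar J_k^{-1}\ge\bar F'(w^k+\epsilon_ke)^{-1}>\bar F'(a^k)^{-1}\ge S_k^{-1}.$$

The reduced residuals are nonzero by Lemma 3.3(iii). Thus (3.8) and Lemma 3.2(i), with $B=F'(y_N^k)$, give $(x_N^{k+1})_K<\bar x^{k+1}$ and $\bar y^{k+1}<a^{k+1}$. The particular choice $\bar h_m=\epsilon_m$ gives $w^{k+1}<a^{k+1}$, and Theorem 2.2(ii) gives $\bar y^{k+1}\le w^{k+1}$. This completes the induction.

For $k\ge1$, Lemmas 3.1 and 3.3(ii) now give

$$x_N^k\le G\big((x_N^k)_K\big)<G\bar x^k,\qquad G\bar y^k<Ga^k\le y_N^k .$$

The remaining inequalities in (3.5) are (2.4) and Lemma 3.3(iii).

(ii) Translate the variables so that $y^*=0$. For $k\ge1$, put

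$$\theta_k:=\max_{j\in K}\,w_j^k/a_j^k\in(0,1).$$

By (3.4),

$$\lambda(1-\theta_k)\min_ja_j^k\le\epsilon_k\le\lambda\min_ja_j^k, \tag{3.9}$$

so it suffices to prove that $\theta_k\to0$.

*Reduction to a ray.* Fix $k\ge1$ and write $a:=a^k$. For $\theta,t\in[0,1]$, define

$$\mu(\theta,t):=\theta+t\lambda(1-\theta),\qquad B(\theta):=\int_0^1\bar F'(\mu(\theta,t)a)\,dt,\qquad \Psi(\theta):=\theta a-B(\theta)^{-1}\bar F(\theta a).$$

For each $j\in K$,

$$w^k+t\epsilon_ke^j\le(1-t\lambda)w^k+t\lambda a\le\mu(\theta_k,t)a .$$

Hence $\bar J(w^k,\epsilon_k)\le B(\theta_k)$. Also $B(\theta_k)\ge\bar F'(\theta_ka)$, so the map $v\mapsto v-B(\theta_k)^{-1}\bar Fv$ is isotone on $\langle0,\theta_ka\rangle$. Since $\bar Fw^k\ge0$, we obtain

$$0<w^{k+1}\le w^k-B(\theta_k)^{-1}\bar Fw^k\le\Psi(\theta_k). \tag{3.10}$$

On the other hand, $B(1)=\bar F'(a)\le S_k$, and Lemma 3.2(i) with $\bar y=a$ gives

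$$\Psi(1)\le a-S_k^{-1}\bar Fa\le a^{k+1}. \tag{3.11}$$

*The leading term.* Take the least $p$ in (T) and put $A:=\bar F'(0)$. Then

$$A^{-1}\bar Fv=v+P(v)+R(v),$$

where $P\ne0$ is a homogeneous polynomial map of degree $p$, and $R^{(i)}(v)=o(\|v\|^{p-i})$ for $i=0,1,2$.

The map $v\mapsto\bar Fv-Av$ is isotone for small $v\ge0$. Hence

$$AP(v)=\lim_{t\downarrow0}t^{-p}\big(\bar F(tv)-tAv\big)$$

is isotone and nonnegative for $v\ge0$. Moreover $AP(e)\ne0$, since otherwise the polynomial $AP$ would vanish on $\langle0,e\rangle$. As $A^{-1}>0$, it follows that $P$ is isotone for $v\ge0$ and that $P(e)>0$. Lemma 3.3(i) gives $a\ge\tau\|a\|e$, and so

$$P(a)\ge\tau^p\|a\|^pP(e)>0. \tag{3.12}$$

Put $m(\theta):=\int_0^1\mu(\theta,t)^{p-1}dt$. As $k\to\infty$, we have $a\to0$ and

$$A^{-1}B(\theta)=\mathrm{Id}+m(\theta)P'(a)+o(\|a\|^{p-1}),\qquad A^{-1}\bar F(\theta a)=\theta a+\theta^pP(a)+o(\|a\|^p).$$

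By the estimates on $R$, $R'$ and $R''$, these remainder bounds hold in the $C^1[0,1]$ norm with respect to $\theta$. Now write

$$\Psi(\theta)=\big(A^{-1}B(\theta)\big)^{-1}\big[\theta A^{-1}B(\theta)a-A^{-1}\bar F(\theta a)\big]$$

and use $P'(a)a=pP(a)$. We obtain, again in $C^1[0,1]$,

$$\Psi(\theta)=\psi(\theta)P(a)+o(\|a\|^p),\qquad \psi(\theta):=p\,\theta\,m(\theta)-\theta^p. \tag{3.13}$$

*A recursion for $\theta_k$.* Convexity of $s\mapsto s^{p-1}$ gives $m(\theta)\le(1-\lambda/2)\theta^{p-1}+\lambda/2$. Since $p(1-\lambda/2)-1\ge1-\lambda$, it follows that

$$p\,m(\theta)-\theta^{p-1}\le p-1-\big(p(1-\lambda/2)-1\big)(1-\theta^{p-1})\le p-1-(1-\lambda)(1-\theta).$$

With $\kappa:=(1-\lambda)/(p-1)\in(0,1)$, we thus have

$$\psi(1)=p-1,\qquad \psi(1)-\psi(\theta)\ge(1-\theta)(1+\kappa\theta)\,\psi(1).$$

The remainder in (3.13) changes by $(1-\theta)\,o(\|a\|^p)$ between $\theta$ and $1$, uniformly in $\theta$. By (3.12), there are therefore numbers $\eta_k\ge0$ with $\eta_k\to0$ such that, for large $k$, $\Psi(1)>0$ and

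$$\Psi(\theta)\le\big[1-(1-\theta)(1+\kappa\theta-\eta_k)\big]\Psi(1),\qquad 0\le\theta\le1 .$$

At $\theta=\theta_k$ the bracket is positive, by (3.10). Hence (3.10) and (3.11) give

$$1-\theta_{k+1}\ge(1-\theta_k)(1+\kappa\theta_k-\eta_k). \tag{3.14}$$

Let $0<\rho<1$, and consider $k$ so large that $\eta_k\le\kappa\rho/2$ from then on. While $\theta_k\ge\rho$, the positive number $1-\theta_k$ grows at each iteration by a factor of at least $1+\kappa\rho/2$. So $\theta_k$ decreases until it falls below $\rho$. If $\theta_k<\rho$, then (3.14) gives $\theta_{k+1}\le\theta_k+\eta_k<2\rho$. Thus $\theta_k<2\rho$ for all large $k$, which proves $\theta_k\to0$.

(iii) Let $\Gamma$ bound $\|\bar F'\|$ on $\bar Q$, and let $k\ge1$. If $\bar h_m\le\epsilon_m$ for $m<k$, then (3.7), Lemma 3.3(i) and (3.9) give

$$C\|\bar F\bar y^k\|\le C\Gamma\theta_k\|a^k\|\le\frac{C\Gamma\theta_k}{\tau\lambda(1-\theta_k)}\,\epsilon_k .$$

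Choose $k_1\ge1$ such that the last fraction is at most $1$ for $k\ge k_1$, and put $c:=\min_{k<k_1}\epsilon_k$. By induction, (3.6) implies $\bar h_k\le\epsilon_k$ for all $k$, and (i) applies. ∎

**REMARK 3.5.** Part (i) contains [4, Theorem 3.12]. The bounds (3.4) involve the analytic iterates, whereas the rule (3.6) involves only reduced residuals, although its constant $c$ depends on the problem. Since these residuals are bounded, (iii) covers Samanskii's rule $\bar h_m=c'\|\bar F\bar y^m\|$ (see [1] and [4, Remark 2.7]) for every sufficiently small $c'>0$.

Isotonicity of $F'$ gives only order convexity. With more convexity, the steps need not be small.

**THEOREM 3.6.** *Suppose that $F=F^0+\sum_{I\in\mathcal I}F^I$ on $Q$, where $F^0$ is affine, $\mathcal I$ is a family of index sets, and $F^I$ depends only on $y_I$. Suppose also that, for each $j\in K$, the components of each $F^I$ are convex in $(y_E,y_j)$ when the other variables are fixed. Let $\omega>0$ satisfy*

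$$\omega\ge\sum_{i\in I}W(F'(x^0))_{ij},\qquad I\in\mathcal I,\quad j\in K. \tag{3.15}$$

*If both systems use forward scalar steps with $\omega\bar h_m\le h_m$ for $m<k$, then (3.3) holds. If, in addition,* (H) *holds and $F'(b)$ is irreducible, then all inequalities in (3.3) are strict when $k\ge1$.*

PROOF. Assume (3.3) for $k$, and let $\omega\bar h_k\le h_k$. Put $z:=G\bar y^k\le y^k$. We first show that

$$\bar J_k\le S(J(z,h_k)). \tag{3.16}$$

If $\bar h_k=0$, this follows from (3.2). Otherwise fix $j\in K$ and put $d:=G(\bar y^k+\bar h_ke^j)-z$. This vector is supported in $E\cup\{j\}$. By (3.2),

$$0\le d\le\bar h_kW(F'(x^0))e^j,$$

so $\sum_{i\in I}d_i\le h_k$ for every $I\in\mathcal I$. Thus $z+\sum_{i\in I}d_ie^i$ is a convex combination of $z$ and the points $z+h_ke^i$, $i\in I\cap(E\cup\{j\})$, the latter having weights $d_i/h_k$. Jensen's inequality gives

$$F^I(z+d)-F^I(z)\le\sum_{i=1}^n\frac{d_i}{h_k}\big[F^I(z+h_ke^i)-F^I(z)\big].$$

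For $F^0$ the corresponding equality holds. Summing, we obtain

$$(0,\bar h_k\bar J_ke^j)=F(z+d)-Fz\le J(z,h_k)d,$$

and Lemma 3.2(ii) yields (3.16). Consequently

$$\bar J_k^{-1}\ge S(J(z,h_k))^{-1}\ge S(J(y^k,h_k))^{-1}, \tag{3.17}$$

and Lemma 3.2(i) gives (3.3) for $k+1$.

For the strict statement, we have $F'(z)\ne F'(y^k)$. For $k=0$ this is part of (H). For $k\ge1$, inductively $\bar y^k<y_K^k$, so Lemma 3.3(ii) gives $F'(z)\ne F'(Gy_K^k)$, while $z\le Gy_K^k\le y^k$. By (2.2), isotonicity and continuity, $J(z,h_k)\ne J(y^k,h_k)$. The latter matrix is irreducible, since it is at most $F'(b)$. By (M2) and (3.1), the second inequality in (3.17) is strict. Lemmas 3.2(i) and 3.3 then make (3.3) strict for $k+1$. ∎

**COROLLARY 3.7.** *Let $Fy=Ay+(\phi_i(y_i))_i$, and suppose that the rows of $F'(x^0)$ with indices in $E$ have nonnegative sums. Then (3.3) holds for all $k$ and all forward scalar steps with $\bar h_m\le h_m$. In particular, it holds for forward steps of the form*

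$$h_m=\chi(\|y^m-x^m\|),\qquad \bar h_m=\chi(\|\bar y^m-\bar x^m\|),$$

*with $\chi$ nondecreasing.*

PROOF. Each $\phi_i$ is convex, since $F'$ is isotone, so $\mathcal I$ may consist of the singletons. The row sum condition gives $W(F'(x^0))e\le e$, and we may take $\omega=1$. For the last statement, (3.3) at index $m$ implies $\bar h_m\le h_m$, and induction applies. ∎

**REMARK 3.8.** Theorem 3.6 applies to every $F$ with convex components, by taking the single set $I=\{1,\dots,n\}$. The constant column case of [4, Theorem 3.4] corresponds to $\mathcal I=\{K\}$ and $\omega=1$.

Finally, the nonstrict comparison needs neither (H) nor convexity if the steps are taken backward and proportional to the residual, as in Steffensen's method [9].

**THEOREM 3.9.** *Let $0<c\le1/\max_i\partial_if_i(y^0)$. The steps*

$$h^k=-cFy^k,\qquad \bar h^k=-c\bar F\bar y^k$$

*are backward steps, and with them (3.3) holds for all $k$. More generally, (3.3) holds for all $k$ with any admissible steps such that $h^k\ge-cFy^k$ and $\bar h^k\le-c\bar F\bar y^k$.*

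PROOF. On $\langle x^0,y^0\rangle$ we have $F'\le c^{-1}\mathrm{Id}$. Hence $y\mapsto y-cFy$ is isotone there, and $F'(y)^{-1}\ge c\,\mathrm{Id}$. Thus $-cFy$ is a backward step at each upper point $y\le y^0$. The same holds for $\bar F$, because $S(A)\le A_{KK}$.

Assume (3.3) for $k$. Put $z:=G\bar y^k$, $\ell:=-cFz$ and $B:=J(z,\ell)$. Then $z+\ell\le y^k-cFy^k\le y^k+h^k$. Applying Theorem 2.2(ii) to the triple $(G\bar x^k,z,\ell)$, and using (3.1), we get

$$x_K^{k+1}\le\bar x^k-S(B)^{-1}\bar F\bar x^k,\qquad \bar y^k-S(B)^{-1}\bar F\bar y^k\le y_K^{k+1}.$$

Since $\bar J_k\le\bar B:=\bar J(\bar y^k,\ell_K)$, it remains to show that $\bar B\le S(B)$. We use Lemma 3.2(ii). Note that $\ell_E=0$, so $B$ and $F'(z)$ have the same columns with indices in $E$. Let $j\in K$.

If $\ell_j=0$, their $j$th columns agree as well. The vector $d:=G'(\bar y^k)e^j$ then satisfies $Bd=F'(z)d=(0,\bar Be^j)$.

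If $\ell_j<0$, put $z':=z+\ell_je^j$ and $z'':=G(\bar y^k+\ell_je^j)$. Then $z''\le z'\le z$, and $z'-z''$ is supported in $E$. Therefore

$$Fz-Fz'=B(z-z'),\qquad Fz'-Fz''\le F'(z)(z'-z'')=B(z'-z'').$$

Adding these and dividing by $|\ell_j|$ gives $(0,\bar Be^j)\le Bd$, where $d:=(z-z'')/|\ell_j|$. ∎

**REMARK 3.10.** A zero component of a step calls for a partial derivative. The general form of Theorem 3.9 allows one to avoid this. The original system may use any positive forward steps. For the reduced one, suppose that $H:=\bar J(\bar y^0,h)$ is irreducible for some forward scalar step $h>0$. Then $0<H^{-1}\le\bar F'(\bar y^k)^{-1}$. The componentwise minimum of $-c\bar F\bar y^k$ and $-H^{-1}\bar F\bar y^k$ is therefore an allowed step, and it has no zero component unless $\bar y^k$ is the root.

## 4. EXAMPLES

**EXAMPLE 4.1.** We first show that the size of the bounds in Theorem 3.4 is optimal. Let $E=\{1\}$ and

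$$f_1:=y_1-y_2,\qquad f_2:=3y_2-2y_1+y_1y_2,$$

with $x^0:=(-0.4,-0.4)$, $y^0:=(0.15,0.1)$ and $b:=(1.5,1.5)$. On $Q$, the Jacobian is isotone, with positive diagonal, negative off-diagonal entries and determinant $1+y_1+y_2>0$. We have $g(v)=v$ and $\bar Fv=v+v^2$. The basic hypotheses, (H) and (T) all hold.

Since $F$ is affine in each variable separately, $J(y,h)=F'(y)$ for all $h$. So for any steps, $y^k=y_N^k=(t_k,t_k)$ for $k\ge1$, where

$$t_1=0.012,\qquad t_{k+1}=\frac{t_k^2}{1+2t_k},\qquad t_k<9^{-2^k}.$$

For the reduced system with forward steps, put $s_k:=\bar y^k$ and $d_k:=\bar y^k-\bar x^k$. Then $s_0=0.1$, $d_0=0.5$, and

$$s_{k+1}=\frac{s_k(s_k+\bar h_k)}{1+2s_k+\bar h_k},\qquad d_{k+1}=\frac{d_k(d_k+\bar h_k)}{1+2s_k+\bar h_k}. \tag{4.1}$$

(a) With $\sigma(s):=s/(1+s)$, the recursions become

$$\sigma(s_{k+1})=\sigma(s_k)\,\sigma(s_k+\bar h_k),\qquad \sigma(t_{k+1})=\sigma(t_k)^2 .$$

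Suppose that $\bar h_k\ge\lambda t_k$ for all large $k$, with $\lambda>1$. Then $\sigma(s_k)/\sigma(t_k)$ is eventually multiplied at each iteration by at least $\sigma(\lambda t_k)/\sigma(t_k)$, which tends to $\lambda$. Thus $s_k/t_k\to\infty$, and (3.3) fails for all large $k$. So for this system no valid sequence of bounds has a limit greater than $1$ in Theorem 3.4(ii).

(b) Suppose that $\bar h_k\ge\rho d_k$ for all $k$, with $\rho>0$. By (4.1),

$$d_{k+1}\ge\frac{d_k^2}{1.2},\qquad \frac{s_{k+1}}{d_{k+1}}\ge\frac{\rho}{1+\rho}\,\frac{s_k}{d_k}.$$

Hence

$$s_k\ge\frac15\Big(\frac{\rho}{1+\rho}\Big)^k\Big(\frac5{12}\Big)^{2^k},$$

and again $s_k/t_k\to\infty$. Since $d_k\le0.5$ and $\bar F\bar y^k-\bar F\bar x^k\ge0.6\,d_k$, this applies to each of the rules in Tables 3–7 of [4], for every $c\in(0,1]$. Among them is the rule $\min(c,\|\bar y^k-\bar x^k\|)$ recommended there.

(c) The first row of $F'$ is constant, and we may take $h_k=\bar h_k$ in (a) or (b). So case (b) of Lemma 3.3 and Theorem 3.4 in [4] does not hold as stated. The reason is that a reduced difference moves $y_1$ and $y_2$ together. It picks up the mixed second derivative of $f_2$, which the original differences do not.

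**EXAMPLE 4.2.** Next we show that Theorem 3.4(iii) can fail without (T). Let $t_0:=0.1$ and $t_{k+1}:=t_k^2/(1+2t_k)$. Then $t_k\ge\sigma(t_k)=11^{-2^k}$ and $\Delta_k:=t_k-t_{k+1}\ge0.9\,t_k$. Define $\varphi(t):=t^2$ outside $(0,t_0)$, and

$$\varphi(t):=t^2-\Delta_k^2\,r^2(1-r)^2\qquad\text{for }t=t_{k+1}+r\Delta_k,\quad 0\le r\le1 .$$

On these intervals $\varphi''=12r(1-r)$. Thus $\varphi'$ is Lipschitz continuous and strictly increasing, with $\varphi(t_k)=t_k^2$ and $\varphi'(t_k)=2t_k$. Take $E=\{1\}$ and

$$f_1:=y_1-y_2,\qquad f_2:=2y_2-y_1+\varphi(y_1),$$

with $b=-x^0=(1/4,1/4)$ and $y^0=(t_0,\ t_0-1/847)$. The basic hypotheses and (H) hold, $\bar Fv=v+\varphi(v)$, and $y_N^k=(t_k,t_k)$ for $k\ge1$.

The Newton map $N$ of $\bar F$ satisfies $N(t_k)=t_{k+1}$ and, on $(t_{k+1},t_k)$,

$$0\le N'(t)=\frac{\bar F(t)\,\varphi''(t)}{\bar F'(t)^2}\le t\,\varphi''(t)\le14(t_k-t).$$

By induction, the reduced analytic Newton iterates $s_k$ satisfy

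$$0\le t_k-s_k\le\tfrac17\,11^{-2^{k+1}}\le\tfrac17\,t_k^2. \tag{4.2}$$

Now take forward steps with $\bar h_k\ge\rho\bar y^k$ for some $\rho>0$. This includes $\bar h_k=\min(c,C|\bar F\bar y^k|)$ for any $C>0$ and $0<c\le0.15$. Put $h:=\rho s_k$. For large $k$ we have $s_k+h\ge t_k+h/2$, and $\varphi''(t)\ge t-t_k$ on $(t_k,t_k+h/2)$. Hence

$$\bar J(s_k,h)-\bar F'(s_k)\ge\frac1h\int_0^{h/2}\frac{u^2}{2}\,du=\frac{h^2}{48}.$$

Since $\bar y^k\ge s_k$, $\bar Fs_k\ge s_k$ and $\bar F'\le3/2$, Theorem 2.2(ii) and (4.2) give

$$\bar y^{k+1}\ge s_k-\frac{\bar Fs_k}{\bar J(s_k,h)}\ge s_{k+1}+\frac{\rho^2s_k^3}{108}\ge t_{k+1}-t_k^4+\frac{\rho^2s_k^3}{108}.$$

As $s_k/t_k\to1$, the right side exceeds $t_{k+1}$ for large $k$, and (3.5) fails.

**EXAMPLE 4.3.** The constant in (3.15) cannot be lowered. Let $A$ be an irreducible M-matrix, $I$ an index set, and $l$ an index with $A_{li}<0$ for $i\in I\setminus\{l\}$. For $I=\{l\}$ this is no restriction. Suppose that

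$$0<h<\bar h\sum_{i\in I}W(A)_{ij}\qquad\text{for some }j\in K .$$

Put $y^0:=A^{-1}(0,e)>0$ and $x^0:=-y^0$, and let $b$ be a multiple of $y^0$ large enough to admit both steps. Define

$$Fy:=Ay+\eta\,\zeta(y)^2e^l,\qquad \zeta(y):=\max\Big\{0,\ \sum_{i\in I}(y_i-y_i^0)-h\Big\}.$$

For small $\eta>0$, the basic hypotheses hold, $F$ has the form required in Theorem 3.6 with $\mathcal I=\{I\}$, and $F'(x^0)=A$. Take $h_0=h$ and $\bar h_0=\bar h$. Then $J(y^0,h)=A$, and so $y^1=0=y^*$.

Multiplying $F(Gv)=(0,\bar Fv)$ by $L(A)$ gives

$$\bar Fv=S(A)v+\eta\,\zeta(Gv)^2L(A)e^l .$$

The vector $L(A)e^l=S(A)(A^{-1}e^l)_K$ is nonnegative and nonzero. We have $Gy_K^0=y^0=W(A)y_K^0$, so $\zeta(Gy_K^0)=0$. For $v=y_K^0+\bar he^j$, however, $\zeta(Gv)>0$: otherwise $Gv=W(A)v$, and $\zeta$ is positive at that point. Thus $\bar J_0-S(A)$ is nonnegative and nonzero. So is $\bar y^1=\bar J_0^{-1}(\bar J_0-S(A))y_K^0$, and (3.3) fails for $k=1$.

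**EXAMPLE 4.4.** The test problem in [4, Section 4] has the form considered in Corollary 3.7. Its eliminated equation is $100(2y_{10}^3-y_9)=0$, with $x_{10}^0=0.41$. Since $6(0.41)^2>1$, the row sum condition holds. With the rules of Tables 5 and 7 of [4], the reduced enclosures therefore lie inside the original ones for every $k$ and every $c>0$, in exact arithmetic.

**FINAL REMARKS.** Whether elimination improves every discrete enclosure depends on the step rule. Under (H) and (T), small multiples of the upper residual preserve the improvement, while steps tied to the width of the enclosure may lose it. The latter are safe for the mildly nonlinear systems of Corollary 3.7, and the backward steps of Theorem 3.9 are safe under the basic hypotheses alone. All these statements assume exact arithmetic and exact evaluation of $g$. They do not remove the numerical difficulties with very small steps reported in [4].

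## REFERENCES

1. J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, (1970).
2. J.P. Milaszewicz and S. Abdel Masih, On elimination and fixed point iterations, *Computers Math. Applic.* **25** (5), 43–53 (1993); Errata, **27** (4), 113–115 (1994).
3. J.P. Milaszewicz, Comparison theorems for monotone Newton-Fourier iterations and applications in functional elimination, *Linear Algebra and its Applications* **220**, 343–357 (1995).
4. J.P. Milaszewicz, Monotone discrete Newton iterations and elimination, *Computers Math. Applic.* **30** (1), 79–90 (1995).
5. A. Frommer, Comparison of Brown's and Newton's method in the monotone case, *Numer. Math.* **52**, 511–521 (1988).
6. J.P. Milaszewicz, On Brown's and Newton's methods with convexity hypotheses, *J. Comput. Appl. Math.* **150**, 1–24 (2003).
7. A. Berman and R.J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, Academic Press, New York, (1979).
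8. J.W. Schmidt, Eingrenzung von Lösungen nichtlinearer Gleichungen durch Verfahren mit höherer Konvergenzgeschwindigkeit, *Computing* **8**, 208–215 (1971).
9. W. Hofmann, Monotonieeigenschaften des Steffensen-Verfahrens, *Aequationes Math.* **12**, 21–31 (1975).
10. N. Schneider, Some remarks about the monotone inclusion for solutions of nonlinear equations by regula-falsi-like methods, *Aplikace Matematiky* **28** (1), 21–31 (1983).
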